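# Three arms are enough: the exact cost of misspecification for LinUCB with i.i.d. contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Hadad and Athey showed that LinUCB, when handed data from the optimal policy, can become confident in a bad model even though the approximation error $b$ is tiny. We ask whether this can happen on data that the algorithm collects itself, with i.i.d. contexts and only a few arms. It can: with three arms, three features and an arbitrarily small error, regret per round eventually exceeds an absolute constant. The same example defeats Thompson sampling and other nearly greedy least-squares rules. We also prove that the example is the fastest possible. For a fixed number of arms and features (at least three of each), the worst-case regret of LinUCB per round is of order $\min\{1,\sqrt{b\ln T}\}$, so failure takes $\exp(\Theta(1/b))$ rounds. Our bounds match up to constants in the number of arms and the dimension as well.

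## 1 Introduction

Contextual bandits are often run with a handful of arms and a linear reward model that is only roughly correct. The model is refitted on data that its own earlier fits selected, so errors may reinforce themselves. In this work we determine how far, and how fast, this feedback can carry LinUCB from the optimal policy.

We use the stochastic setting of Krishnamurthy et al. (2021a). The pairs $(x_t,r_t)$ are i.i.d., with $r_t\in[0,1]^K$. The algorithm sees $x_t$, picks an arm $a_t$ and observes $r_t(a_t)$. The true model is $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, the optimal policy is $\pi^*$, and regret is
$$R_T=\sum_{t=1}^T \big(r_t(\pi^*(x_t))-r_t(a_t)\big).$$
Features $\phi(x,a)\in\mathbb R^d$ have norm at most one. The model class is $\mathcal F=\{\langle\theta,\phi\rangle:\|\theta\|\le S\}$ for a fixed $S\ge1$. Misspecification is measured by
$$b=\min_{f\in\mathcal F}\mathbb E_x\mathbb E_{a\sim\mathrm{Unif}}(f-f^*)^2,\qquad B=\min_{f\in\mathcal F}\mathbb E_x\max_a(f-f^*)^2\le Kb .$$
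The minimizer that defines $b$ is called $\hat f^*$.

Write $\phi_t=\phi(x_t,a_t)$. The ridge estimate at time $t$ is
$$V_t=I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}\phi_sr_s(a_s),\qquad \hat f_t=\langle\hat\theta_t,\phi\rangle .$$
LinUCB with width $\beta$ (Li et al., 2010; Abbasi-Yadkori et al., 2011) plays an arm maximizing $\hat f_t(x_t,a)+\beta\|\phi(x_t,a)\|_{V_t^{-1}}$, with ties broken by a fixed rule.

### 1.1 The problem left by the two-armed example

Krishnamurthy et al. (2021a, Appendix E) motivate their algorithm, Epsilon-FALCON, with a family of two-armed problems indexed by a small $\vartheta$. In this family $b\le\vartheta/2$, and $\hat f^*$ induces the optimal policy. Nevertheless, a linear fit to data from the optimal policy induces a policy with regret at least $0.4275$.

That argument concerns one update on data supplied from outside. A running algorithm would try the overrated arm, observe its reward and correct the fit. So the example does not say what regret LinUCB actually incurs. We show that on this family its regret per round stays small for $\exp(\Omega(1/\vartheta))$ rounds. We then give a different family on which the failure does occur.

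### 1.2 Related work on misspecification

The closest result is in Lattimore et al. (2020, Appendix E). They make standard LinUCB suffer regret $T/2$ under an arbitrarily small error, using a non-stationary context sequence. They repair it with a bonus that depends on the error. Ghosh et al. (2017) prove linear regret when the error is large, and Guo and Xu (2026) exhibit misspecified problems on which LinUCB does not stabilize. The guarantees for the unmodified algorithm in Liu et al. (2023) and Banerjee and Gopalan (2023) need structural conditions on the error.

Other algorithms adapt to unknown misspecification (Foster et al., 2020; Takemura et al., 2021; Krishnamurthy et al., 2021b; Hanna et al., 2023). In particular, an overhead of $O(\sqrt{KB}\,T)$ is attainable. Our lower bounds therefore concern a widely used family of algorithms, and are not minimax bounds.

We borrow two ideas from Lattimore et al. (2020). One is to amplify an error through a small feature. The other, from their analysis of phased elimination, is to compare each epoch with the preceding one.

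## 2 Main results

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Nearly greedy algorithms:** Call an algorithm *$\epsilon$-nearly greedy* if the following holds for every $t\in[\sqrt T,T]$. Conditionally on the past and on $x_t$, with probability at least $1-\epsilon$,
$$\hat f_t(x_t,a_t)\ \ge\ \max_a\hat f_t(x_t,a)-t^{2/5}\lambda_{\min}(V_t)^{-1/2}.\tag{1}$$
The first $\sqrt T$ rounds are unrestricted. In fixed dimension and for large $T$, the definition covers:

- LinUCB with any $\beta\le T^{1/5}$, with $\epsilon=0$.
- Gaussian Thompson sampling with polylogarithmic variance inflation, with $\epsilon=1/T$.
- FALCON's action selection kernel applied to $\hat f_t$ with $\gamma_t\ge Kt^{1/5}$, with $\epsilon=T^{-1/20}$. Its mean estimated gap is at most $K/\gamma_t$, so this follows from Markov's inequality.

Mixing in uniform exploration adds its rate to $\epsilon$.

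**Theorem 1 (Lower bound).** *Let $K\ge3$, $\zeta\in(0,1/2]$ and $T\ge\zeta^{-C}$, and suppose $L:=\ln\min\{T,1/\epsilon\}\ge C$. There is an instance with $d=3$ and noiseless rewards such that:*

1. *$f^*$ differs from a member of $\mathcal F$ at a single context–arm pair, by at most $\zeta$. In particular, $b\le\zeta^2/K$.*
2. *$\hat f^*$ induces an optimal policy.*
3. *Every $\epsilon$-nearly greedy algorithm has*
$$\mathbb E R_T\ \ge\ cT\min\Big\{1,\ \zeta\sqrt{L\min\{K,L\}}\Big\}.$$

**Corollary 1 (Three arms are enough).** *For every sufficiently small $\zeta$ there is one instance with $K=d=3$, satisfying items 1 and 2, on which the following holds. For all $T\ge\exp(C/\zeta^2)$ and all $\beta\le T^{1/5}$, LinUCB has $\mathbb ER_T\ge cT$.*

The constant $c$ does not depend on $\zeta$. Thus the conclusion suggested by the two-armed example holds for the running algorithm, even under a uniformly small error. The next theorem shows that the exponential delay cannot be avoided.

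**Theorem 2 (Upper bound).** *Let $T\ge3$ and $\beta\ge12S\sqrt{d\ln T}$. On every instance, LinUCB satisfies*
$$\mathbb ER_T\ \le\ C\beta\sqrt{dT}+CS\,T\sqrt{B\big(d+\min\{K,\ln T\}\ln T\big)}.$$

The width needs no knowledge of $B$, and the context distribution is arbitrary. A second, short construction shows that the term in $d$ is necessary too. This gives the full rate.

**Corollary 2 (Exact cost of misspecification).** *Let $K,d\ge3$, $0<Kb\le1/4$, $T\ge(d/(Kb))^C$ and $12S\sqrt{d\ln T}\le\beta\le T^{1/5}$. Over all instances with approximation error at most $b$, the worst-case expected regret of LinUCB is*
$$\Theta\Big(T\min\Big\{1,\ \sqrt{Kb\,\big(d+\min\{K,\ln T\}\ln T\big)}\Big\}\Big),$$
*with constants depending only on $S$.*

**Consequences for the two-armed example:** That family has $K=2$ and $B\le\vartheta$, with $S=2$ and $d=4$ when each arm uses features $(1,x)/\sqrt2$. With the smallest width allowed in Theorem 2, regret per round is $O(\sqrt{\ln T/T}+\sqrt{\vartheta\ln T})$. More generally, for fixed $K$ and $d$, the overhead $\sqrt{b\ln T}$ is below the $b^{2/5}$ guarantee of optimally tuned Epsilon-FALCON whenever $\ln T\le b^{-1/5}$.

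**Consequences for passive exploration:** Suppose we add uniform exploration to LinUCB at a constant rate $\epsilon$, but keep the unconstrained fit. This costs order $\epsilon$ per round in the worst case. By Theorem 1, it also leaves an overhead of order $\min\{1,\sqrt{b\ln(1/\epsilon)}\}$ at long horizons. So no choice of $\epsilon$ does better than order $\sqrt{b\ln(1/b)}$.

**Understanding the construction:** The one misspecified pair inflates the coefficient of a feature $v$. A second feature $u$ takes geometrically decreasing values across $M$ contexts, and its true coefficient is zero. Each of these contexts has a best arm, a *relay* arm that carries both features, and an *exit* arm that carries neither.

A relay arm pays less than predicted, and least squares attributes the shortfall to $u$. The growing penalty on $u$ makes the next context leave its best arm for its relay. It also sends the previous context to its exit, where no more evidence about $u$ is collected.

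Only a few relays are active at once, so the same small error is reused in every context. It can overturn a gap of order $\zeta\sqrt M$ in a context of probability about $1/M$. Each step multiplies the elapsed time by a constant, so we may take $M$ of order $\ln T$.

**Understanding the upper bound:** Optimism fails after about $\beta^2/B$ rounds. However, the fit stays accurate in mean square on the arms chosen by the current and recent policies. So the gap of the chosen arm grows by $O(\sqrt B)$ in root mean square each time $t$ doubles. At a fixed context, that gap can set a new record at most $K$ times. Cauchy–Schwarz over the records gives $\sqrt{KB\ln T}$.

## 3 Discussion

A bounded number of arms and features does not protect least-squares bandits from an arbitrarily small error, because the damage can pass from one context to the next. Stationarity does force this process to be very slow. Our constants are large, and we do not suggest that the example would be visible in a simulation.

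Two questions remain open. Theorem 2 holds for $K=2$, but our construction needs a third arm, and we do not know whether the factor $\sqrt{\ln T}$ is necessary with two. The construction also shares parameters across arms. We have not proved the lower bound for classes with a separate linear model for each arm, although Theorem 2 covers them.

## A Detailed setup for the lower bound

### A.1 The instance

Fix $G=1000$ and $A=100G$. The absolute constants $M_0$ (a large integer), $c_0$ (small) and $C_0$ (large) are chosen in that order. The parameters are integers $M\ge M_0$ and $1\le n\le K-2$, and an error $\zeta>0$ with $\zeta n\sqrt M\le c_0$. Put
$$J=nM,\qquad \nu=\frac1{G\sqrt M},\qquad \Delta=\frac{\zeta\sqrt M}{GA},\qquad u_*=\frac{2^{-J-2}}{\sqrt M}.$$

Number the arms $0,\dots,K-1$. Each context–arm pair has a triple $(g,v,u)$ and the feature vector $\phi=(2g,\ v/(2A),\ -u/2)$. Three special contexts have probability $1/4$ each:

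| Context | Arms | $(g,v,u)$ |
|---|---|---|
| $\mathsf a_1$ | all | $(1/4,\ 0,\ 0)$ |
| $\mathsf a_2$ | all | $(0,\ \nu,\ u_*)$ |
| $\mathsf p$ | arm $0$ | $(\Delta,\ A/\sqrt M,\ 0)$ |
| $\mathsf p$ | all others | $(0,\ A/\sqrt M,\ 0)$ |

The *ladder* contexts $j=0,\dots,M-1$ have probability $1/(4M)$ each. In them $g=\Delta(\psi+G-Gv)$, where:

| Arm $k$ | $\psi$ | $v$ | $u$ |
|---|---|---|---|
| best, $k=0$ | $n+4$ | $\nu$ | $2^{-jn}$ |
| relay, $1\le k\le n$ | $n+4-k$ | $1$ | $2^{-jn-k}$ |
| exit, $k>n$ | $0$ | $0$ | $0$ |

There is one exception: in context $j=0$, arm $0$ is an exit arm.

Rewards equal $f^*=g+\xi$, where $\xi=\zeta$ at $(\mathsf p,0)$ and $\xi=0$ elsewhere. On the ladder, $0\le g\le2Gn\Delta\le1/4$. Hence $\|\phi\|\le1$ and rewards lie in $[0,1]$. Since $g\in\mathcal F$, item 1 of Theorem 1 holds. Every suboptimal ladder arm loses at least $\Delta$. For $j\ge1$, an exit arm loses at least $n\Delta$.

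### A.2 Population fits

For an action selection kernel $p$, let $\mathbb E_p$ denote expectation over $x$ and $a\sim p(\cdot|x)$. Write the unconstrained least-squares fit of $f^*$ under $\mathbb E_p$ as $g+h$, where
$$h=\alpha g+\Delta(Pv-Wu).$$
Then $h$ is the orthogonal projection of $\xi$ on the span of the features, and
$$h(\mathsf p,0)=\alpha\Delta+\zeta P/G.\tag{2}$$

## B Proof of the lower bound

We prove the following statement and deduce Theorem 1 from it in Section B.4.

**Proposition 1.** *If $T\ge(2^J/\zeta)^{C_0}$ and $\epsilon\le2^{-C_0J}$, every $\epsilon$-nearly greedy algorithm has $\mathbb ER_T\ge n\Delta T/64$ on this instance.*

The proof has three steps. The algorithm follows the population fit under its own average past kernel. That fit has $P\approx G$. Finally, $W$ grows polynomially in $t$ until almost all ladder contexts have exited.

### B.1 Bounds that hold for every kernel

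**Lemma 1 (Basic bounds on the fit).** *For every kernel, $\mathbb E_p[\phi\phi^\top]\succeq\mu I$ with $\mu=2^{-6J}$. Moreover $|\alpha|\le4\zeta$, $P\le G+1/10$, and $|\alpha g/\Delta|\le\nu/10$ on the ladder.*

*Proof.* Choose any arm in each of $\mathsf a_1,\mathsf p,\mathsf a_2$. The three feature vectors form a triangular matrix with absolute determinant $2^{-J-5}/M$ and norm at most $\sqrt3$. Its smallest singular value is therefore at least $2^{-2J-7}$. Averaging over the choices gives $\mathbb E_p[\phi\phi^\top]\succeq2^{-4J-16}I\succeq\mu I$.

Since $h$ is a projection,
$$\mathbb E_ph^2=\mathbb E_p[h\xi]=\tfrac14p(0|\mathsf p)\,\zeta\,h(\mathsf p,0)\qquad\text{and}\qquad \mathbb E_ph^2\le\zeta^2/4.\tag{3}$$
Context $\mathsf a_1$ contributes $\alpha^2/64$ to $\mathbb E_ph^2$, so $|\alpha|\le4\zeta$. The pair $(\mathsf p,0)$ contributes $\frac14p(0|\mathsf p)h(\mathsf p,0)^2$, so $h(\mathsf p,0)\le\zeta$. (If $p(0|\mathsf p)=0$, then $h=0$.) By (2), $P\le G+4G\Delta$. On the ladder, $|\alpha g/\Delta|\le8Gn\zeta\le8G^2c_0\nu$. Taking $c_0$ small gives the claims. ∎

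**Lemma 2 (The best approximation induces an optimal policy).** *Item 2 of Theorem 1 holds.*

*Proof.* Take $p$ uniform and put $P'=P+\alpha(n+3)$, so that $|P-P'|\le\nu$. Keep only the pairs $(j,1)$ on the left of the identity in (3), and use (2) on the right. This gives
$$\sum_j(P'-W2^{-jn-1})^2\le G^2A^2(4\Delta+\nu+|P'|).$$
The vectors $(1)_j$ and $(2^{-jn-1})_j$ have cosine at most $2/\sqrt M\le1/2$. So the left side is at least $MP'^2/2+W^2/8$. Since $G^2A^2|P'|\le MP'^2/4+G^4A^4/M$,
$$MP'^2/4+W^2/8\le G^2A^2(4\Delta+\nu)+G^4A^4/M .$$
For large $M_0$ and small $c_0$, this forces $|P|,|W|\le1/10$.

The fitted parameter $((1+\alpha)/2,\,2A\Delta P,\,2\Delta W)$ then has norm below one, so the fit is $\hat f^*$. On the ladder $|h|<\Delta/2$, so no suboptimal arm is preferred. In $\mathsf p$, arm $0$ has fitted advantage $(1+\alpha)\Delta>0$. ∎

### B.2 Which arms are played

Let $p_t$ be the algorithm's kernel in round $t$ given the past, and let $\bar p_t$ be the average of $p_1,\dots,p_{t-1}$. Let $\bar f_t=\langle\bar\theta_t,\phi\rangle$ be the population fit under $\bar p_t$, with coefficients $\alpha_t,P_t,W_t$. Call $(x,a)$ *admissible* at time $t$ if
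$$\bar f_t(x,a)\ge\max_{a'}\bar f_t(x,a')-\Delta/10 .$$

**Lemma 3 (The algorithm follows the population fit).** *With probability at least $1/2$, for all $t\in[\sqrt T,T]$ and all $x$, the distribution $p_t(\cdot|x)$ puts mass at least $1-\epsilon$ on admissible arms.*

*Proof.* Let $\Sigma_t=\mathbb E_{\bar p_t}[\phi\phi^\top]$. Apply Azuma's inequality to each entry and take a union bound over $t$. With probability at least $1/2$, both
$$\|V_t-(t-1)\Sigma_t\|\qquad\text{and}\qquad\Big\|\sum_{s<t}\phi_sr_s(a_s)-(t-1)\Sigma_t\bar\theta_t\Big\|$$
are at most $C\sqrt{t\ln T}$ for all $2\le t\le T$.

Lemma 1 gives $\|\bar\theta_t\|\le1/\mu$. For $t\ge\sqrt T$ it follows that $\lambda_{\min}(V_t)\ge\mu t/2$ and $\|\hat\theta_t-\bar\theta_t\|\le C\mu^{-2}\sqrt{\ln T/t}$. The tolerance in (1) is then at most $\sqrt{2/\mu}\,t^{-1/10}$. For large $C_0$, both of these errors are below $\Delta/30$. Hence (1) implies admissibility. ∎

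We work on this event from now on, and write $z=W_tu$.

**Lemma 4 (Admissible arms).** *For $T^{3/4}\le t\le T$:*

- *(a) $\mathbb E_{\bar p_t}[v^2\mathbf 1\{x\ne\mathsf p\}]\le2/M$ and $|P_t-G|\le1/10$.*
- *(b) An admissible relay has $z\le9/2$. Unless it is the pair $(0,1)$, it also has $z\ge1/2$.*
- *(c) An admissible best arm has $z\le3$.*
- *(d) If an exit arm of context $j$ is admissible, then $W_t2^{-(j+1)n}\ge7/2$.*

*Proof.* On the ladder,
$$\bar f_t/\Delta=G+\psi-z+(P_t-G)v+\alpha_tg/\Delta .$$
Compare an admissible arm with another arm of the same context, whose values we mark with primes. If $(P_t-G)(v-v')\le1/10$, Lemma 1 gives
$$\psi-z\ge\psi'-z'-1/2.\tag{4}$$

When the admissible arm is a relay, $v-v'\in[0,1]$, so (4) holds at every time by Lemma 1. There are three comparisons:

- Arm $k-1$ has $\psi'=\psi+1$ and $z'=2z$, which gives $z\ge1/2$. This applies to every relay except $(0,1)$.
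- If $k<n$, arm $k+1$ gives $z\le3$.
- If $k=n$, an exit arm gives $z\le9/2$.

This proves (b) at every time. Different relay pairs have different powers of two as their $u$. So at most five relay pairs are admissible at once.

In $\mathsf p$, only arm $0$ is admissible. For $t\ge T^{3/4}$, Lemma 3 now gives
$$\mathbb E_{\bar p_t}[v^2\mathbf 1\{x\ne\mathsf p\}]\le\frac5{4M}+\nu^2+\epsilon+2T^{-1/4}\le\frac2M,\qquad \bar p_t(0|\mathsf p)\ge1-A^{-2}.$$
The candidate $G\Delta v$ equals $\zeta$ on $\mathsf p$. Its mean squared distance from $\xi$ is thus at most $2G^2\Delta^2/M+\zeta^2/A^2=3\zeta^2/A^2$. The projection is at least as close, and $(\mathsf p,0)$ has weight at least $1/8$. Therefore $|h(\mathsf p,0)-\zeta|\le5\zeta/A$. By (2),
$$|P_t-G|\le5G/A+4G\Delta\le1/10 .$$
This proves (a), so (4) now holds for all admissible ladder arms. Comparing a best arm with relay $1$ gives (c). Comparing an exit arm with relay $n$ gives (d). ∎

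### B.3 Growth of the spurious coefficient

Define
$$N_t=\sum_{s<t}\mathbb E_{p_s}[uv],\qquad D_t=\sum_{s<t}\mathbb E_{p_s}[u^2],\qquad\omega_t=N_t/D_t .$$
Wherever $u>0$, we have $v\ge\nu\ge\nu u$, $\xi=0$ and $|\alpha_tg/\Delta|\le v/10$. The normal equation for $u$ reads
$$W_t\,\mathbb E_{\bar p_t}[u^2]=\mathbb E_{\bar p_t}[u(P_tv+\alpha_tg/\Delta)].$$
With Lemma 4(a), these facts give, for $t\ge T^{3/4}$,
$$\omega_t\ge\nu,\qquad G\omega_t/2\le W_t\le2G\omega_t.\tag{5}$$

**Lemma 5 (Polynomial growth).** *If $T^{3/4}\le t\le T$ and $\omega_t<2^J/G$, then $\ln\omega_{t+1}\ge\ln\omega_t+1/(256Gt)$.*

*Proof.* By (5), $0<W_t<2^{J+1}$. Put $\bar u=\min\{1,1/W_t\}\ge2^{-J-1}$.

*The numerator grows.* Let $j$ be the first ladder context with $W_t2^{-(j+1)n}<7/2$. It exists because $j=M-1$ qualifies. By Lemma 4(d), none of its exit arms is admissible. If $j\ge1$, its best arm has $z\ge7/2$, and is not admissible by Lemma 4(c). So its admissible arms are relays, and they have $u\ge\bar u/2$ by Lemma 4(b). Hence
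$$N_{t+1}-N_t\ge\frac{\bar u}{16M}.$$

*The denominator grows more slowly.* Every admissible ladder pair has $u\le9\bar u/2$. Each power of two is the $u$ of at most two ladder pairs. So the values $u^2$ of admissible ladder pairs sum to at most $54\bar u^2$, and
$$D_{t+1}-D_t\le\frac{54\bar u^2}{4M}+\frac{u_*^2}4+\epsilon\le\frac{14\bar u^2}M.$$
By (5), $\omega_t\bar u\le2/G$. Therefore
$$\omega_t(D_{t+1}-D_t)\le\frac{28\bar u}{GM}\le\frac{N_{t+1}-N_t}2 .$$
With $y=(N_{t+1}-N_t)/N_t$, this says that $\omega_{t+1}/\omega_t\ge(1+y)/(1+y/2)$.

*The relative increment is of order $1/t$.* If $W_t\ge1$, Cauchy–Schwarz and Lemma 4(a) give $N_t\omega_t=N_t^2/D_t\le2t/M$. Then $N_t\le4G\bar ut/M$ by (5). If $W_t<1$, the same bound holds, because $\bar u=1$ and every kernel satisfies
$$\mathbb E_p[uv]\le\frac1{4M}\sum_j2^{-jn}+\nu u_*\le\frac1M .$$
Thus $y\ge1/(64Gt)$. The function $\ln\frac{1+y}{1+y/2}$ is increasing, and is at least $y/4$ on $[0,1]$. The lemma follows. ∎

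### B.4 Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* To go from $\nu$ to $2^J/G$, the quantity $\ln\omega_t$ must rise by at most $2J$. The increments in Lemma 5 over $T^{3/4}\le t<T/2$ sum to at least $\ln T/(1280G)$. This exceeds $2J$ for large $C_0$. So $\omega_t$ reaches $2^J/G$ by round $\lceil T/2\rceil$.

Below that level, $\omega_t$ increases. It never falls by more than half in one round, since $D_t\ge(t-1)u_*^2/4\ge1$. By (5), $W_t\ge2^J/4$ for all $t\in[T/2,T]$.

For $1\le j\le M-6$, every non-exit arm has $u\ge32\cdot2^{-J}$. It therefore has $z\ge8$ and is not admissible. These contexts have total probability at least $1/8$. In each, the algorithm loses at least $n\Delta$ with probability at least $1/2$. This holds for at least $T/2$ rounds, on an event of probability at least $1/2$. Conditional expected regret is always nonnegative, so $\mathbb ER_T\ge n\Delta T/64$. ∎

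*Proof of Theorem 1.* Put
$$J_0=\lfloor L/(2C_0)\rfloor,\qquad n=\min\{K-2,\lfloor J_0/M_0\rfloor\},\qquad M=\lfloor J_0/n\rfloor .$$
Then $M\ge M_0$, $n^2M\ge cL\min\{K,L\}$ and $2^{C_0J}\le\min\{\sqrt T,1/\epsilon\}$. Use the error $\zeta'=\min\{\zeta,c_0/(n\sqrt M)\}$. Since $n\sqrt M\le\ln T$, the hypothesis on $T$ gives $\zeta'^{-C_0}\le\sqrt T$. Proposition 1 yields $\mathbb ER_T\ge c\,\zeta'n\sqrt M\,T$, which is item 3. Items 1 and 2 were proved above. ∎

*Proof of Corollary 1.* Apply Proposition 1 with $n=1$, $M=\lfloor c_0^2/\zeta^2\rfloor$ and $\epsilon=0$. ∎

## C Proof of the upper bound

### C.1 Preliminaries

Let $g=\langle\theta^\circ,\phi\rangle$ attain $B$, and put $\xi=f^*-g$ and $\xi_t=\xi(x_t,a_t)$. Then $|\xi|\le2S$ and $B\le1$. Let $\pi_t$ be the policy of LinUCB in round $t$. Define
$$\sigma_t(x,a)=\|\phi(x,a)\|_{V_t^{-1}},\qquad U_t=\hat f_t+\beta\sigma_t,\qquad w_t=V_t^{-1}\sum_{s<t}\phi_s\xi_s .$$
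We write $w_t(x,a)=\langle w_t,\phi(x,a)\rangle$. By Cauchy–Schwarz,
$$\|w_t\|_{V_t}^2\le\sum_{s<t}\xi_s^2.\tag{6}$$
From here on, $x$ is a fresh context independent of the run. We abbreviate $F(x,\pi(x))$ by $F(\pi)$.

Let $I_m=\{2^m,\dots,2^{m+1}-1\}$ for $0\le m\le\bar m=\lfloor\log_2T\rfloor$, and continue the run to the end of $I_{\bar m}$. Let $m_*$ be the largest $m\le\bar m$ with $2^{m+1}B\le\beta^2/64$; the value $m=0$ qualifies. Put $\rho_m=\max\{1,2^{m-m_*}\}$. Note that
$$m_*<\bar m\quad\Longrightarrow\quad\beta^2<256\cdot2^{m_*}B.\tag{7}$$

**Lemma 6 (Good event).** *There is an event $\mathcal W$ of probability at least $1-2/T$ on which, for all $m\le\bar m$ and $t\in I_m$,*
$$|\hat f_t-g-w_t|\le\tfrac14\beta\sigma_t\qquad\text{and}\qquad|\hat f_t-g|\le\tfrac12\beta\sqrt{\rho_m}\,\sigma_t .$$

*Proof.* The noise $\eta_s=r_s(a_s)-f^*(x_s,a_s)$ is conditionally $1/2$-subgaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$, for all $t$,
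$$\Big\|\sum_{s<t}\phi_s\eta_s\Big\|^2_{V_t^{-1}}\le\tfrac14(\ln\det V_t+2\ln T).$$
For $t<2T$, the right side is at most $d\ln T$. Hence $\|\hat\theta_t-\theta^\circ-w_t\|_{V_t}\le\sqrt{d\ln T}+S\le\beta/4$, which gives the first claim.

Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\xi_s^2-2B)/(4S^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$, we have $\sum_{s\le t}\xi_s^2\le2tB+4S^2\ln T$ for all $t$. For $t\in I_m$ this is at most $\rho_m\beta^2/16$. The second claim now follows from (6). ∎

### C.2 Bounding the bonuses

The usual elliptical potential bound would lose a logarithm here. Independence of the contexts lets us remove it. Put $\lambda_t=\mathbb E\,\sigma_t(\pi_t)^2$ and $H_m=\sum_{t\in I_m}\lambda_t$.

**Lemma 7 (Potential of one epoch).** *For all $m\le\bar m$, $H_m\le Cd(1+\ln\rho_m)$.*

*Proof.* Clearly $H_0\le1$. For $m\ge1$, let $l=\min\{m-1,m_*\}$ and $\rho=\rho_m$. Choose $s\in I_l$ with $\lambda_s\le H_l/2^l$.

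Let $s\le t<2^{m+1}$. We have $U_s(\pi_s)\ge U_s(\pi_t)$ and $U_t(\pi_t)\ge U_t(\pi_s)$. On $\mathcal W$ these imply
$$g(\pi_s)+\tfrac32\beta\sigma_s(\pi_s)\ge g(\pi_t)+\tfrac12\beta\sigma_s(\pi_t),$$
$$g(\pi_t)+\tfrac32\beta\sqrt\rho\,\sigma_t(\pi_t)\ge g(\pi_s)-\tfrac12\beta\sqrt\rho\,\sigma_t(\pi_s).$$
Adding them and using $\sigma_t\le\sigma_s$ gives $\sigma_s(\pi_t)\le4\sqrt\rho\,(\sigma_s(\pi_s)+\sigma_t(\pi_t))$. Therefore
$$\mathbb E\|\phi_t\|^2_{V_s^{-1}}=\mathbb E\,\sigma_s(\pi_t)^2\le32\rho(\lambda_s+\lambda_t)+2/T.$$

Summing over $s\le t<2^{m+1}$, the determinant lemma and the AM–GM inequality give
$$\sum_t\|\phi_t\|^2_{V_t^{-1}}\le2\ln\frac{\det V_{2^{m+1}}}{\det V_s}\le2d\ln\Big(1+\frac1d\sum_t\|\phi_t\|^2_{V_s^{-1}}\Big).$$
Let $\Lambda=\sum_t\lambda_t\ge H_m$. By Jensen's inequality and $2^{m+1}\lambda_s\le4\rho H_l$,
$$\Lambda\le2d\ln\big(1+32\rho(4\rho H_l+\Lambda+1)/d\big).$$

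Suppose $m\le m_*$, so that $\rho=1$. Using $\ln(1+y)\le\sqrt y$, we get $\Lambda^2\le128d(4H_{m-1}+\Lambda+1)$. By induction, $H_m\le768d$.

Suppose $m>m_*$. Then $H_l\le768d$, so $y=\Lambda/d$ satisfies
$$y\le2\ln\big(2^{17}\rho^2(1+y)\big)\le2\ln(2^{17}\rho^2)+y/2+2 .$$
Solving for $y$ completes the proof. ∎

### C.3 Bounding the effect of misspecification

**Lemma 8 (Errors on current and past policies).** *For every $t<2^{\bar m+1}$,*
$$\sum_{s\le t}\mathbb E\,w_s(\pi_s)^2\le6tB\qquad\text{and}\qquad\sum_{s<t}\mathbb E\min\{1,w_t(\pi_s)^2\}\le2tB+\beta^2 .$$

*Proof.* The first bound uses a standard identity for online ridge regression (see Azoury and Warmuth, 2001). Let
$$Q_s(w)=\|w\|^2+\sum_{i<s}(\langle w,\phi_i\rangle-\xi_i)^2=\min Q_s+\|w-w_s\|_{V_s}^2 .$$
Adding one observation raises the minimum by $(\langle w_s,\phi_s\rangle-\xi_s)^2/(1+\|\phi_s\|^2_{V_s^{-1}})$. The denominator is at most two, and $\min Q_{t+1}\le\sum_{s\le t}\xi_s^2$. By the triangle inequality,
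$$\sum_{s\le t}\langle w_s,\phi_s\rangle^2\le(1+\sqrt2)^2\sum_{s\le t}\xi_s^2 .$$
Taking expectations proves the first bound.

For the second, let $\chi(y)=\min\{1,y^2\}$ and
$$F(w)=\sum_{s<t}\Big(\tfrac12\mathbb E_x\chi(\langle w,\phi(x,\pi_s(x))\rangle)-\chi(\langle w,\phi_s\rangle)\Big).$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{F(w)}\le1$ for each fixed $w$. The function $F$ is $3t$-Lipschitz, and $\|w_t\|\le2S\sqrt t$ by (6). A $1/t$-net of that ball therefore gives
$$\mathbb EF(w_t)\le3+d\ln(1+4St^{3/2})\le\beta^2/2 .$$
Finally, $\sum_{s<t}\chi(\langle w_t,\phi_s\rangle)\le\|w_t\|_{V_t}^2$, which has mean at most $tB$ by (6). ∎

### C.4 Proof of Theorem 2

Draw $t_m$ uniformly from $I_m$, independently across $m$ and of everything else. Put $Y_m=\max_ag(x,a)-g(\pi_{t_m})\in[0,2S]$. Then
$$\mathbb ER_T\le\sum_{m\le\bar m}2^m\,\mathbb E[Y_m\mathbf 1_{\mathcal W}]+2T\sqrt B+2.\tag{8}$$
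Let $Z_m=2\beta\sigma_{t_m}(\pi_{t_m})$. By Lemma 7, $\mathbb EZ_m\le C\beta\sqrt{d(1+\ln\rho_m)/2^m}$.

*Early epochs.* For $m\le m_*$, Lemma 6 gives $g\le U_t\le g+2\beta\sigma_t$ on $\mathcal W$. So $Y_m\le Z_m$, and these epochs contribute at most $C\beta\sqrt{dT}$ to (8).

*Late epochs.* Let $m>m_*$, $t=t_m$ and $s=t_{m-1}$. On $\mathcal W$ we have $g+w_t\le U_t\le g+w_t+2\beta\sigma_t$. Thus $U_t(\pi_t)\ge U_t(\pi_s)$ gives
$$Y_m-Y_{m-1}\le Z_m+w_t(\pi_t)-w_t(\pi_s).$$
The left side is also at most $2S$. Hence
$$Y_m-Y_{m-1}\le Z_m+e_m,\qquad e_m:=|w_t(\pi_t)|+2S\min\{1,|w_t(\pi_s)|\}.$$
By Lemma 8 and (7),
$$\mathbb Ee_m^2\le24B+8S^2\,\frac{2^{m+2}B+\beta^2}{2^{m-1}}\le CS^2B .$$

*Counting records.* Call $m>m_*$ a record if $Y_m$ exceeds all of $Y_{m_*},\dots,Y_{m-1}$. At a fixed context, the $Y_m$ take at most $K$ values. So there are at most $\min\{K,\bar m\}$ records. The running maximum rises only at records, each time by at most $Y_m-Y_{m-1}$. By Cauchy–Schwarz, on $\mathcal W$,
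$$\max_{m\ge m_*}Y_m\le\sum_{m\ge m_*}Z_m+\Big(\min\{K,\bar m\}\sum_{m>m_*}e_m^2\Big)^{1/2}.$$
By (7), the first term has mean at most $C\beta\sqrt{d/2^{m_*}}\le C\sqrt{dB}$. By Jensen's inequality, the second has mean at most $CS\sqrt{B\,\bar m\min\{K,\bar m\}}$. Substituting into (8), with $\sum_m2^m\le2T$ and $\bar m\le2\ln T$, proves the theorem. ∎

## D Dependence on the dimension

**Proposition 2.** *Let $K\ge2$ and $\zeta\sqrt d\le1$. There is an instance with $b\le\zeta^2/K$ on which LinUCB has $\mathbb ER_T\ge c\,\zeta\sqrt d\,T$ for all $\beta>0$ and all $T$.*

*Proof.* Draw $x$ uniformly from $\{\pm1\}^d$. Arm $0$ has feature $x/\sqrt d$ and reward $0$. Arm $1$ has feature $c_1e_1$ and reward $c_1\zeta\sqrt d$, for a constant $c_1$ chosen below. All other arms have zero feature and zero reward. The parameter $\zeta\sqrt d\,e_1$ errs by $\zeta$ on arm $0$ and is exact elsewhere, so $b\le\zeta^2/K$.

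By the covariance form of Theorem 4.6.1 in Vershynin (2018), with probability at least $1-2e^{-y}$,
$$\Big\|\sum_{s\le t}x_sx_s^\top-tI\Big\|\le C\big(\sqrt{t(d+y)}+d+y\big).$$
Take $y=\ln(8t^2)$ and a union bound. With probability at least $1/2$, the left side is at most $t/2+C_1d$ for all $t$, where $C_1$ is absolute. On this event, the eigenvalues of $I+d^{-1}\sum_{s\le t}x_sx_s^\top$ lie between $\max\{1,\,1-C_1+t/(2d)\}$ and $1+C_1+3t/(2d)$. Its condition number is therefore at most $3+4C_1$.

Set $c_1=(4+4C_1)^{-1/2}$. As long as only arm $0$ has been played, $\hat\theta_t=0$ and arm $0$ has the strictly largest bonus. By induction it is played in every round, at a loss of $c_1\zeta\sqrt d$ per round. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2, $B\le Kb$ and $R_T\le T$. The conditions on $T$ and $\beta$ ensure that $\beta\sqrt{dT}\le T\sqrt{Kbd}$.

For the lower bound, apply Theorem 1 with $\zeta=\sqrt{Kb}$ and $\epsilon=0$. Padding the features with zeros does not change the behavior of LinUCB. Apply Proposition 2 with $\zeta=\min\{\sqrt{Kb},d^{-1/2}\}$. The larger of the two bounds has the stated order. ∎
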